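# POOLED ANOMALY DETECTION ON GRAPHS: NEARLY TIGHT BOUNDS FOR ONE-BIT TESTS ON FRESH READINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the isolation of up to $k\le p/16$ defective vertices in a connected graph on $p$ vertices when each pooled test is a statistical decision. A test follows a walk of at most $\ell$ vertices and takes fresh independent readings, with known density $f$ at normal vertices and $g$ at defective ones. It reports one bit, computed by an arbitrary rule. For every $f\neq g$ and error probability $1/10$, the optimal number of tests is shown to be

$$\Phi=\left(\int\frac{(g-f)^2}{p\,f+\max\{k,p/\ell\}\,g}\right)^{-1}$$

up to a factor $O(\log^2(p\Phi))$. The lower bound covers fully adaptive schemes, and the upper bound uses two stages. For $\ell\ge 2p$, the cost of producing a list of $2k$ candidates is determined within a constant factor for non-adaptive schemes, and within a doubly logarithmic factor for adaptive ones. When a reading consists of $n$ i.i.d. samples, the exact exponent of the trade-off between samples and tests is obtained under a moment condition and polynomial sparsity.

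***Index Terms*—** Adaptivity, anomaly detection, graph constraints, group testing.

## 1. INTRODUCTION

Group testing finds a few defective items in a large population by asking binary questions about pools of items [1, 2]. With perfect answers, order $k\log(p/k)$ questions find $k$ defectives among $p$ items. In a network, the pools may have to be walks or connected subgraphs [3, 4].

Sihag, Tajer, and Mitra [5] introduced a two-stage framework for this setting and applied it to anomaly detection. In their application, a vertex supplies $n$ noisy samples, and the outcome of a test is a decision computed from the samples of its pool. They choose $n$ with the aim of making every decision correct, and then use a noiseless design with $\Theta(kM^2\log(p/k))$ tests, where $M$ is a mixing time.

This leaves the basic question of pooled detection unanswered. **How many tests are needed for readings of a given quality, if the pools, the decision rules, and the adaptivity are all chosen optimally?** Large pools dilute the evidence of a defective vertex, so the best tests may be individually very unreliable. Noisy group testing [2, 6] does not answer the question, because it fixes the channel from defectives to outcomes. Here that channel is part of the design.

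This paper answers the question for every known pair of distributions, when each test takes fresh independent readings.

- On every connected graph and for every walk length, the quantity $\Phi$ above gives the optimal number of tests within a squared logarithm. Two stages of OR tests on thresholded readings suffice (Theorem 1).
- When $\ell\ge 2p$, a refined cost determines the non-adaptive cost of listing $2k$ candidates within absolute constants. It also determines the adaptive cost within a doubly logarithmic factor (Theorems 2 and 3).
- For i.i.d. samples, under a moment condition and polynomial sparsity, the exponent of the trade-off between samples and tests is given by Rényi divergences of orders between one and two (Theorem 4).

The closest earlier results concern estimation under communication constraints. Shamir [7], Braverman et al. [8], and Acharya et al. [9, 10] proved lower bounds for sparse Bernoulli and Gaussian means. These are tight for weak signals, and [10] separates adaptive from non-adaptive protocols in that regime. For stronger Gaussian signals, Amiraz, Krauthgamer, and Nadler [11] gave multi-bit protocols and asked for lower bounds that track the signal strength. Our results cover all signal strengths for one-bit messages. They do not settle the multi-bit question.

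Several tools are borrowed. Comparing neighboring hypotheses through Bessel's inequality follows [9]. Lemma 1(ii) is a version of the quantization bound in [12]. Separate decoding of items is studied in [13], and doubly exponential elimination appears in [14]. To our knowledge, two ingredients are new. Lemma 3 bounds the sensitivity of an arbitrary rule without any assumption on likelihood ratios. Lemma 5 bounds the information in an adaptive test by giving the decoder enough side information to simulate it.

## 2. NETWORK MODEL

Let $\mathcal G$ be a connected undirected graph with vertex set $V$, where $|V|=p$. An unknown set $F\subseteq V$ of defective vertices satisfies $|F|\le k$, where $1\le k\le p/16$. A reading at a vertex has density $g$ if the vertex is defective and density $f$ otherwise. The two distributions are known and distinct, on an arbitrary measurable space. A reading may be a block of $n$ samples. Given $F$, readings are independent across vertices and across tests.

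Logarithms are natural. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. These constants do not depend on $f$, $g$, or $\mathcal G$.

## 3. POOLED TESTING FRAMEWORK

### 3.1. Test Structure

**Definition 1** (Pooled test). *A pool is the vertex set of a walk that makes at most $\ell$ vertex visits. A test consists of a pool and a possibly randomized rule that maps its readings to an outcome $\Delta\in\{0,1\}$.*

As in the detection problem of [5], the outcome is computed from the readings. A rule may therefore ignore some vertices of its pool. This differs from the Boolean model of [3, 4], where every defective item in the pool forces a positive outcome. If $\ell\ge2p$, a traversal of a spanning tree makes $V$ a pool.

**Definition 2** (Recovery). *A scheme uses a random seed and a bounded number of tests to output a set $\hat F$.*

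- *It achieves* exact recovery *if $\mathbb P_F(\hat F=F)\ge0.9$ whenever $|F|\le k$.*
- *It achieves* list recovery *if $|\hat F|\le2k$ always, and $\mathbb P_F(i\in\hat F)\ge0.9$ whenever $|F|\le k$ and $i\in F$.*

*The least numbers of tests for schemes with at most $r$ stages are $m_r^{\rm ex}$ and $m_r^{\rm list}$. The value $r=\infty$ allows full adaptivity.*

List recovery is a relaxation of the task of the first stage in [5]. Discarding outputs with more than $k$ vertices shows that $m_r^{\rm list}\le m_r^{\rm ex}$.

**Definition 3** (Costs). *For a function $\varphi$ of one reading with values in $[0,1]$, let $d(\varphi)=\mathbb E_g\varphi-\mathbb E_f\varphi$. For $a\ge b\ge1$, define*

$$\Phi(a,b)=\left(\int\frac{(g-f)^2}{af+bg}\right)^{-1},$$

$$\Psi_0(a,b)=\inf_{\varphi:\,d(\varphi)\ne0}\frac{\min\{1+a\operatorname{Var}_f\varphi+b\operatorname{Var}_g\varphi,\ \ a\,\mathbb E_f\varphi+b\,\mathbb E_g\varphi\}}{d(\varphi)^2},$$

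*and $\Psi(a,b)=b+\Psi_0(a,b)$.*

The integral is a weighted Le Cam divergence. The two terms in the minimum correspond to adding scores along the walk and to taking an OR of local alarms. All three costs are nondecreasing in $a$ and $b$.

### 3.2. Two-stage Testing Algorithm

We cut a traversal of a spanning tree into walks of at most $\ell$ visits. Each vertex compares its likelihood ratio with a common threshold to decide whether to raise an alarm.

**Stage 1.** OR tests estimate the total alarm rate of each walk within a constant factor.

**Stage 2.** Each walk receives a number of OR tests proportional to its estimate, and each vertex is decoded separately.

**Theorem 1** (Every graph and walk length). *Let $K=\max\{k,p/\ell\}$ and $\Phi=\Phi(p,K)$. In the model of Section 2,*

$$\Phi\le\Psi(p,K)\lesssim m_\infty^{\rm list}\le m_2^{\rm ex}\lesssim\Phi\log^2(p\Phi).$$

Thus no decision rule and no amount of adaptivity improves on this scheme by more than a squared logarithm. The mixing time plays no role.

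The second stage cannot be removed in general. Consider perfect readings on a path with $p=k\ell$ and $\ell\ge16k$, divided into $k$ intervals of length $\ell$. Any interval may contain all defectives. By Lemma 4 below, each interval must meet $\Omega(k)$ pools of a one-stage scheme in expectation. A pool meets at most two intervals. One stage therefore needs $\Omega(k^2)$ tests, while two stages need $O(k\log^2p)$.

### 3.3. The Value of Adaptivity

**Theorem 2** (One stage). *If $\ell\ge2p$, then*

$$m_1^{\rm list}\asymp\Psi(p,k)\log\frac pk,\qquad m_1^{\rm ex}\lesssim\Psi(p,k)\log p.$$

*In particular, if $k\le p^{1-c}$ for a fixed $c>0$, then $m_1^{\rm ex}=\Theta(\Psi(p,k)\log p)$, with constants depending only on $c$.*

**Theorem 3** (Full adaptivity). *Let $\ell\ge2p$, $L=\log(p\Psi(p,k))$, and $R_*=(3L)^4$. Define*

$$\Gamma=\max\Big\{\Psi(p,k),\ \sup_{R_*\le R\le p/k}\Psi(p/R,k)\log R\Big\},$$

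*where an empty supremum is zero. Then*

$$\Gamma\lesssim m_\infty^{\rm list}\lesssim\Gamma\log L.$$

*The upper bound uses $O(\log\log(p/k))$ stages.*

Adaptivity helps when a shorter candidate list makes testing cheaper. The following examples hold up to constants.

| Readings | $\Psi(a,k)$ | $m_1^{\rm list}$ | $m_\infty^{\rm list}$ |
|---|---|---|---|
| Perfect | $k$ | $k\log\frac pk$ | $k\log\frac pk$ |
| $f=\mathrm{Ber}(0)$, $g=\mathrm{Ber}(\delta)$ | $k/\delta$ | $\frac k\delta\log\frac pk$ | $\frac k\delta\log\frac pk$, if $\frac pk\ge R_*$ |
| $f=\mathrm{Ber}(\frac12)$, $g=\mathrm{Ber}(\frac12+\epsilon)$ | $a/\epsilon^2$ | $\frac p{\epsilon^2}\log\frac pk$ | $p/\epsilon^2$ |

The last entry uses the sharper bound (2) below. The first row is classical group testing, and the last row agrees with the weak-signal rates of [10].

## 4. APPLICATION: SAMPLES VERSUS TESTS

Let $f=f_0^{\otimes n}$ and $g=g_0^{\otimes n}$ for fixed $f_0\ne g_0$. Define

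$$\kappa(s)=\log\int g_0^{1+s}f_0^{-s},\qquad \mathcal E(\gamma)=\max_{0\le s\le1}\{s-\gamma\kappa(s)\}.$$

For $s>0$, the ratio $\kappa(s)/s$ is the Rényi divergence of order $1+s$.

**Theorem 4** (Sample–test trade-off). *Suppose that $\kappa(s)<\infty$ for some $s>0$. Fix $c,\gamma>0$. Let $p\to\infty$ with $K\le p^{1-c}$ and $n=(\gamma+o(1))\log(p/K)$. On every sequence of connected graphs, both $m_\infty^{\rm list}$ and $m_2^{\rm ex}$ equal*

$$K\,(p/K)^{\mathcal E(\gamma)+o(1)}.$$

*Moreover, $\mathcal E(\gamma)=0$ if and only if $\gamma\,\mathsf{KL}(g_0\|f_0)\ge1$.*

For the Gaussian location family with unit variance and shift $\mu$, put $\rho=\gamma\mu^2/2$. Then

$$\mathcal E=\begin{cases}1-2\rho,&0<\rho\le1/3,\\ (1-\rho)^2/(4\rho),&1/3\le\rho\le1,\\ 0,&\rho\ge1.\end{cases}$$

The same general form of exponent occurs in soft covering [15].

In [5], $n$ is of order $\log m$ divided by an error exponent that is computed for a fixed pool. Theorem 4 shows that this prescription cannot hold uniformly as the pools grow. For fixed $k$, using polylogarithmically many tests requires $n\ge(1-o(1))\log p/\mathsf{KL}(g_0\|f_0)$.

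Fresh readings are what make recovery possible below this threshold. If all tests reuse one batch, list recovery yields a test of $f$ against $g$ with power at least $0.9$ and size $O(k/p)$. Stein's lemma then requires $n\,\mathsf{KL}(g_0\|f_0)\ge(1-o(1))\log(p/k)$, however many tests are made.

## 5. PROOFS

### 5.1. Comparing the Costs

**Lemma 1.** *Write $\Phi=\Phi(a,b)$.*

*(i) We have $b/2\le\Phi\le\Psi(a,b)$.*

*(ii) Some set $B$, defined by a threshold on $g/f$, satisfies*

$$\frac{af(B)+bg(B)}{(g(B)-f(B))^2}\le5\Phi\log(4a\Phi).$$

*In particular, $\Psi_0(a,b)\le5\Phi\log(4a\Phi)$.*

*Proof.* (i) The integrand of $1/\Phi$ is at most $g/b+f/a$, so $\Phi\ge b/2$. For any constant $c$, Cauchy–Schwarz gives

$$\Phi\,d(\varphi)^2\le a\,\mathbb E_f(\varphi-c)^2+b\,\mathbb E_g(\varphi-c)^2.$$

The choices $c=\mathbb E_f\varphi$ and $c=0$ together give $\Phi\le b+\Psi_0$.

(ii) Let $\nu$ have density $af+bg$, and let $z=(g-f)/(af+bg)$. Then $|z|\le1$, and $z$ is increasing in $g/f$. Let $J$ be the infimum of the ratio in (ii) over the sets $\{z>s\}$ and $\{z<-s\}$ of positive measure, with $s>0$.

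Each such set has $|g(B)-f(B)|\ge s\nu(B)$. Hence $\nu(|z|>s)\le2/(Js^2)$. With $s_0^2=1/(2(a+b)\Phi)<1$,

$$\frac1\Phi=\int_0^12s\,\nu(|z|>s)\,ds\le\frac1{2\Phi}+\frac4J\log\frac1{s_0}.$$

Therefore $J\le4\Phi\log(4a\Phi)$. ∎

### 5.2. Achievability

**Lemma 2** (Screening). *Let $U\neq\emptyset$ be contained in a pool, let $d=d(\varphi)\ne0$, and let $0<\eta<1/2$. One stage of $O(H\log(1/\eta))$ tests labels each vertex of $U$ correctly with probability at least $1-\eta$, in either of the following cases:*

*(a) $|U|\le a$, $|U\cap F|\le k$, and $H=k+(1+a\operatorname{Var}_f\varphi+k\operatorname{Var}_g\varphi)/d^2$;*

*(b) $H=\lambda/d^2$ for a known $\lambda\ge|U|\,\mathbb E_f\varphi+(|U\cap F|+1)\,\mathbb E_g\varphi$.*

*Consequently, $O(\Psi(a,k)\log(1/\eta))$ tests suffice whenever $|U|\le a$ and $a\ge k$.*

*Proof.* Each test assigns independent signs $\varepsilon_v$ to the vertices of $U$. A sign equals $+1$ or $-1$ with probability $\theta/2$ each, and equals $0$ otherwise. The decoder knows the signs. The score of $v$ is $\varepsilon_v\Delta$, and its reading is $Y_v$.

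(a) Encode the outcome as $\pm1$. Let $\alpha_v=\arcsin(\varphi(Y_v)-\mathbb E_f\varphi)$, and draw $\Delta$ with conditional mean $\sin(\sum_v\varepsilon_v\alpha_v)$. Independence gives

$$\mathbb E[\varepsilon_v\Delta]=\theta\,\mathbb E[\sin\alpha_v]\prod_{w\ne v}\big(1-\theta+\theta\,\mathbb E\cos\alpha_w\big).$$

Take $\theta=1/(2Hd^2)\le1/2$. Since $\cos\alpha_w\ge1-\sin^2\alpha_w$, the product is at least

$$1-\theta(a\operatorname{Var}_f\varphi+k\operatorname{Var}_g\varphi+kd^2)\ge\tfrac12.$$

A normal vertex has mean score zero. A defective vertex has mean score of the sign of $d$ and of magnitude at least $\mu=\theta|d|/2$. The second moment is $\sigma^2=\theta$.

(b) Take $\theta=\min\{1,1/(2\lambda)\}$. A vertex with sign $+1$ raises an alarm with probability $\varphi(Y_v)$. A vertex with sign $-1$ does so with probability $\mathbb E_f\varphi$, regardless of its reading. Other vertices are silent. Let $\Delta\in\{0,1\}$ be the OR of the alarms. Then

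$$\mathbb E[\varepsilon_v\Delta]=\frac\theta2\big(\mathbb E\varphi(Y_v)-\mathbb E_f\varphi\big)\,\mathbb P(\text{no other alarm}).$$

The last probability is at least $1-\theta\lambda\ge1/2$. The conclusion about the means now holds with $\mu=\theta|d|/4$. The second moment is at most $\sigma^2=\theta\min\{1,2\lambda\}=2\theta^2\lambda$.

In both cases $\mu\le\sigma^2$, where in (b) we use $|d|\le\min\{1,\lambda\}$. Also $\sigma^2/\mu^2\lesssim H$. Label $v$ defective when its average score, multiplied by the sign of $d$, exceeds $\mu/2$. Bernstein's inequality proves the claim.

For the last assertion, choose $\varphi$ within a factor two of the infimum in $\Psi_0(a,k)$. Apply (a), or apply (b) with $\lambda=a\mathbb E_f\varphi+2k\mathbb E_g\varphi$. ∎

**Upper bound in Theorem 1.** Cutting a traversal of a spanning tree partitions $V$ into at most $\lceil2p/\ell\rceil\le3K$ nonempty sets $U_j$, each contained in a pool. Take $B$ from Lemma 1 with $(a,b)=(p,K)$. Put $\beta_0=f(B)$, $\beta_1=g(B)$, and $d=\beta_1-\beta_0$. Then

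$$\frac K{|d|}\le\frac{p\beta_0+K\beta_1}{d^2}\lesssim\Phi\log(p\Phi).\tag{1}$$

With $k_j=|U_j\cap F|$, define

$$\mu_j=(|U_j|-k_j)\beta_0+k_j\beta_1,\qquad\lambda_j=|U_j|\beta_0+(k_j+1)\beta_1.$$

*Stage 1.* For each $j$, consider the guesses $x=|d|,2|d|,4|d|,\ldots$, ending with the first one that is at least $4p$. Put $\theta=\min\{1,1/x\}$ and $y=\min\{1,x\}$. A test activates each vertex of $U_j$ with probability $\theta$. It is positive if some active vertex has its reading in $B$.

The probability of a positive outcome lies between $1-e^{-\theta\mu_j}$ and $\theta\mu_j$. It is thus at least $0.86y$ if $x\le\mu_j/2$, and at most $y/4$ if $x\ge4\mu_j$. Run $\lceil C\log(p/|d|)/y\rceil$ such tests, and accept $x$ if at most a fraction $y/2$ are positive.

For large $C$, Chernoff and union bounds show that, with probability at least $0.95$, the smallest accepted guesses satisfy

$$\mu_j/2<\hat x_j\le\max\{|d|,8\mu_j\}\quad\text{for all }j.$$

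On this event, $\hat\lambda_j=|U_j|\beta_0+\beta_1+2\hat x_j$ lies in $[\lambda_j,17\lambda_j]$. The stage uses

$$O\big(K\log(p/|d|)\,(1/|d|+\log p)\big)$$

tests. By (1) and $K\le2\Phi$, this is $O(\Phi\log^2(p\Phi))$.

*Stage 2.* Apply Lemma 2(b) to each $U_j$, with $\varphi=\mathbb 1_B$, $\lambda=\hat\lambda_j$, and $\eta=1/(20p)$. Since $\sum_j\lambda_j\le p\beta_0+4K\beta_1$, (1) bounds the number of tests by $O(\Phi\log^2(p\Phi))$. The scheme aborts if an estimate is missing or this budget is exceeded. Its total error probability is at most $0.1$. ∎

**Upper bounds in Theorem 2.** Apply Lemma 2 to $V$. The choice $\eta=1/(10p)$ gives exact recovery. With $\eta=k/(40p)$, Markov's inequality shows that there are at most $k$ false positives with probability at least $39/40$. Outputting the empty set when more than $2k$ vertices are labeled defective gives list recovery. ∎

**Upper bound in Theorem 3.** Let $R_0=1$ and $R_{u+1}=2R_u^2$, so that $\log(2R_u)=2^u\log2$. Stage $u$ is run if $p/R_u>2k$, and it starts with at most $p/R_u$ candidates. Apply Lemma 2 with $\eta_u=1/(100R_{u+1}^2)$, and keep the vertices labeled defective. Abort if more than $\max\{2k,p/R_{u+1}\}$ remain.

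An abort requires more than $p/(2R_{u+1})$ false positives, which has probability at most $1/(50R_{u+1})$. A given defective vertex is therefore lost with probability at most $\sum_u(\eta_u+1/(50R_{u+1}))<0.1$. Hence

$$m_\infty^{\rm list}\lesssim\sum_{u:\,R_u<p/(2k)}\Psi(p/R_u,k)\log(2R_u).\tag{2}$$

The terms with $R_u<R_*$ total $O(\Psi(p,k)\log R_*)$. There are $O(\log\log(p/k))$ other terms, each $O(\Gamma)$. The sum is $O(\Gamma\log L)$. ∎

### 5.3. Sensitivity of an Arbitrary Test

A *pair* $e$ consists of sets $e^-$ and $e^+=e^-\cup\{i_e\}$, where $i_e\notin e^-$.

**Lemma 3** (Sensitivity). *Fix a test and an outcome $\omega$, and let $h(F)=\mathbb P_F(\Delta=\omega)$. There are numbers $u_e,v_e\ge0$, vanishing when $i_e$ is outside the pool, such that for every $F\subseteq V$,*

$$\sum_{e:\,e^-=F}u_e+\sum_{e:\,e^+=F}v_e\le3h(F),\tag{3}$$

*and for every pair $e$ and all $a\ge b\ge1$,*

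$$\Psi_0(a,b)\big(h(e^+)-h(e^-)\big)^2\le8\big(h(e^-)+h(e^+)\big)+2au_e+2bv_e.\tag{4}$$

*Proof.* Let $\xi_e(y)$ be the probability of $\omega$ when the reading of $i_e$ is fixed to $y$ and the other readings are drawn as under $e^-$. Then $\mathbb E_f\xi_e=h(e^-)$ and $\mathbb E_g\xi_e=h(e^+)$. Set

$$\tau_e=2\sqrt{h(e^-)+h(e^+)},\qquad\psi_e=(\xi_e-\tau_e)_+,$$

$$u_e=\operatorname{Var}_f\xi_e+\mathbb E_f\psi_e,\qquad v_e=\operatorname{Var}_g\xi_e+\mathbb E_g\psi_e.$$

If $i_e$ is outside the pool, then $\xi_e$ is a constant not exceeding $\tau_e$, so $u_e=v_e=0$.

Inequality (4) is trivial if $\tau_e=0$. Otherwise, write $\xi_e=\min\{\xi_e,\tau_e\}+\psi_e$, and let $d_1,d_2$ be the differences between the $g$-mean and the $f$-mean of these two parts. Apply the first term of Definition 3 to $\min\{\xi_e,\tau_e\}/\tau_e$ and the second to $\psi_e$. Since truncation does not increase variance,

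$$\Psi_0d_1^2\le\tau_e^2+a\operatorname{Var}_f\xi_e+b\operatorname{Var}_g\xi_e,\qquad\Psi_0d_2^2\le a\,\mathbb E_f\psi_e+b\,\mathbb E_g\psi_e.$$

Now (4) follows from $(d_1+d_2)^2\le2d_1^2+2d_2^2$.

For (3), work under $\mathbb P_F$ and put $h=h(F)$. If $h=0$, all terms vanish, so assume $h>0$. Each vertex $i$ determines one pair with $F$ as an endpoint. For that pair, $\xi_e(Y_i)=\mathbb P_F(\Delta=\omega\mid Y_i)$. After centering, these variables are projections of $\mathbb 1\{\Delta=\omega\}$ onto mutually orthogonal subspaces. By Bessel's inequality, their variances sum to at most $h$.

The events $A_i=\{\xi_e(Y_i)>2\sqrt h\}$ are independent. Put

$$\mu=\sum_i\mathbb P_F(A_i),\qquad\sigma=\sum_i\mathbb P_F(\Delta=\omega,A_i).$$

Then $\sigma\ge2\sqrt h\,\mu$, and the terms of (3) that involve $\psi_e$ sum to at most $\sigma$.

Retain each index independently with probability $\theta$, and let $Z$ count the retained events that occur. We have $Z\,\mathbb 1\{\Delta=\omega\}\le\mathbb 1\{\Delta=\omega\}+\binom Z2$. Taking expectations gives

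$$\theta\sigma\le h+\theta^2\mu^2/2\qquad(0\le\theta\le1).$$

If $\mu>\sqrt h$, the choice $\theta=\sqrt h/\mu$ gives $2h\le3h/2$, which is impossible. Thus $\mu\le\sqrt h$, and $\theta=1$ gives $\sigma\le3h/2$. This proves (3). ∎

### 5.4. Information Required for Recovery

Choose disjoint blocks $V_1,\ldots,V_k$ of size $N=\lfloor p/k\rfloor$. Independently for each $j$, let $X_j$ be empty with probability $1/2$ and otherwise uniform on $V_j$. Let $F$ consist of the nonempty $X_j$, and denote its law by $\pi$.

Given $F$, independently of the scheme, draw the following independent sets:

- a set $D$ of decoys, containing each normal vertex independently with probability $t$;
- sets $S_1,\ldots,S_r$, each containing each defective vertex independently with probability $\delta$.

Put $W=F\cup D$. The side information is $\mathcal Z=(W,S_1,\ldots,S_r)$. The transcript $T$ consists of the seed and all outcomes.

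**Lemma 4.** *If $r\delta\le1/2$ and $tN\ge16$, every list recovery scheme satisfies*

$$I(F;T\mid\mathcal Z)\ge\frac k{20}\log(tN).$$

*Proof.* The $X_j$ are independent given $\mathcal Z$. Let $E_j$ be the event that $X_j$ is nonempty and lies in none of $S_1,\ldots,S_r$. This event is determined by $(X_j,\mathcal Z)$ and has probability at least $1/4$. Therefore

$$I(F;T\mid\mathcal Z)\ge\sum_jI(X_j;\hat F\mid\mathcal Z)\ge\frac14\sum_jI(X_j;\hat F\mid\mathcal Z,E_j).$$

Given $E_j$, the event $X_j\in\hat F$ has probability at least $0.9$. Given $\mathcal Z$ and $E_j$, the vertex $X_j$ is uniform on $W\cap V_j$. If it is redrawn from this law independently of $\hat F$, the probability of the event becomes at most

$$\mathbb E\left[\frac{|\hat F\cap V_j|}{|W\cap V_j|}\,\Big|\,E_j\right]\le q_j:=\frac{2\,\mathbb E|\hat F\cap V_j|}{tN}.$$

Here we used the independence of $D$, the sets $S_s$, and $\hat F$ given $F$, together with $\mathbb E[1/(1+\mathrm{Bin}(N-1,t))]\le1/(tN)$.

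Data processing gives $I(X_j;\hat F\mid\mathcal Z,E_j)\ge0.9\log(1/q_j)-\log2$. Since $\sum_jq_j\le4k/(tN)$, Jensen's inequality bounds the sum of these terms below by

$$k\big(0.9\log(tN/4)-\log2\big)\ge0.2\,k\log(tN).\qquad∎$$

For $t=1$ and $r=0$, the side information is constant. Since a test gives at most one bit,

$$m_\infty^{\rm list}\gtrsim k\log(p/k).\tag{5}$$

### 5.5. Lower Bounds in Theorems 1 and 2

**Theorem 1.** Choose a pair $e$ uniformly among those with $|e^+|=k$. Fix the seed. For a history of outcomes, let $x_e$ and $y_e$ be its probabilities under $e^-$ and $e^+$. Define the potential

$$\mathbb E_e\sum_{\text{histories}}\frac{x_ey_e}{x_e+y_e},$$

and average it over the seed. Throughout, $0/0=0$.

The potential starts at $1/2$. Each summand is at most $\min\{x_e,y_e\}$, so the final value is at most

$$\mathbb E_e\big[\mathbb P_{e^+}(i_e\notin\hat F)+\mathbb P_{e^-}(i_e\in\hat F)\big]\le\frac1{10}+\frac{2k}{p-k+1}<\frac14.$$

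Fix a history, and let $P$ and $Q$ be the laws of the next outcome under $e^-$ and $e^+$. The corresponding summand decreases by

$$\frac{x_e^2y_e^2}{(x_e+y_e)^2}\sum_\omega\frac{(P_\omega-Q_\omega)^2}{x_eP_\omega+y_eQ_\omega}\le\min\{x_e,y_e\}\sum_\omega\frac{(P_\omega-Q_\omega)^2}{P_\omega+Q_\omega}.\tag{6}$$

For each $\omega$, (4) gives

$$\Psi_0(p,K)\frac{(P_\omega-Q_\omega)^2}{P_\omega+Q_\omega}\le8+\frac{2pu_e}{P_\omega}+\frac{2Kv_e}{Q_\omega}.$$

Given $e^-$, the vertex $i_e$ is uniform on at least $p/2$ vertices. Given $e^+$, it is uniform on $k$ vertices. Hence (3) implies

$$\mathbb E_e\frac{x_eu_e}{P_\omega}\le\frac6p\,\mathbb E_ex_e,\qquad\mathbb E_e\frac{y_ev_e}{Q_\omega}\le\frac3k\,\mathbb E_ey_e,\qquad\mathbb E_e\frac{x_ev_e}{Q_\omega}\le\frac{6\ell}p\,\mathbb E_ex_e.$$

The third inequality uses $v_e\le3Q_\omega$ and the fact that $v_e=0$ outside the pool. Use the second inequality if $K=k$, and the third if $K=p/\ell$.

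Both $x_e$ and $y_e$ sum to one over histories. Each test therefore lowers the potential by at most $2(8+12+12)/\Psi_0(p,K)$, which gives $m\ge\Psi_0(p,K)/256$.

The right side of (6) is also at most $2x_e$, and it vanishes outside the pool. Each test thus lowers the potential by at most $4\ell/p$, which gives $m\ge p/(16\ell)$. Together with (5), these bounds yield $m\gtrsim\Psi(p,K)$. Lemma 1(i) completes the proof. ∎

**Theorem 2.** Use the prior $\pi$, and condition on the seed of a one-stage scheme. Fix a test and an outcome, and let $\bar h=\mathbb E_\pi h(F)$. The Efron–Stein inequality [16], applied to $X_1,\ldots,X_k$, gives

$$\operatorname{Var}_\pi h\le\sum_e\pi(e^+)\big(h(e^+)-h(e^-)\big)^2,$$

where the sum is over pairs in the support of $\pi$. Such pairs satisfy $\pi(e^+)=\pi(e^-)/N$. A set is the upper endpoint of at most $k$ of them and the lower endpoint of at most $kN$. Lemma 3 yields

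$$\Psi_0(p,k)\operatorname{Var}_\pi h\le(16k+6p/N+6k)\,\bar h\le34k\,\bar h.$$

Bounding relative entropy by $\chi^2$ divergence and summing over the two outcomes gives $I(F;\Delta)\le68k/\Psi_0(p,k)$.

The outcomes are independent given $F$ and the seed. Thus $I(F;T)\le68km/\Psi_0(p,k)$. Lemma 4, with $t=1$ and $r=0$, gives $m\gtrsim\Psi_0(p,k)\log(p/k)$. Combining this with (5) proves the bound. ∎

### 5.6. Lower Bound in Theorem 3

Under adaptivity the posterior of $F$ need not be a product measure, so the preceding variance argument does not apply. The next lemma holds whatever the posterior is.

**Lemma 5** (Simulation). *Suppose that $t\le1/2$ and that densities $\tilde g,g',f'$ satisfy*

$$g=(1-\delta)\tilde g+\delta g',\qquad f=t\tilde g+(1-t)f'.$$

*Then every adaptive scheme with $m$ tests satisfies*

$$I(F;T\mid\mathcal Z)\le m\left[\frac1{r+1}+8t\,\chi^2(\tilde g\|f)\,\big(1+\log(r+1)\big)\right].$$

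*Proof.* We construct a forecast $\hat Q$ of the next outcome from $\mathcal Z$, the history, and independent randomness. If $h$ is the true law of that outcome given $F$ and the history, then the conditional information supplied by the test is at most $\mathbb E\,\mathsf{KL}(h\|\hat Q)$.

Simulate the test $r$ times. In simulation $s$, draw the readings from $g'$ on $S_s$, from $\tilde g$ on $W\setminus S_s$, and from $f'$ elsewhere. If outcome $\omega$ occurs $n_\omega$ times, use Laplace's rule

$$\hat Q_\omega=\frac{n_\omega+1}{r+2}.$$

Fix $F$ and the history. The sets $D,S_1,\ldots,S_r$ still have their original law given $F$. Given $D$, the simulated outcomes are i.i.d. with some law $Q$. After averaging over $D$, one simulation has exactly the true distribution of readings. Hence $\mathbb EQ=h$.

For a normal vertex, the squared maximal correlation between its decoy indicator and its simulated reading is $t\chi^2(\tilde g\|f)/(1-t)$. Indeed, a function $\psi$ with $\mathbb E_f\psi=0$ has a conditional mean of variance $t(\mathbb E_{\tilde g}\psi)^2/(1-t)$. Witsenhausen's theorem [17] states that the maximal correlation of a collection of independent pairs is the largest of their individual maximal correlations. It follows that

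$$\operatorname{Var}Q_\omega\le2t\,\chi^2(\tilde g\|f)\,h_0h_1.\tag{7}$$

Put $\epsilon=1/(r+1)$. The binomial bound used in Lemma 4, together with $n_\omega\ge0$, gives

$$\mathbb E[1/\hat Q_\omega\mid D]\le\frac{1+\epsilon}{\max\{Q_\omega,\epsilon\}}.$$

By Jensen's inequality,

$$\mathbb E\,\mathsf{KL}(h\|\hat Q)\le\epsilon+\sum_{\omega:\,h_\omega>0}\mathbb E\left[h_\omega\log\frac{h_\omega}{\max\{Q_\omega,\epsilon\}}\right].$$

For $0<x\le1$ and $y\ge0$,

$$x\log\frac x{\max\{y,\epsilon\}}\le x-y+4\Big(1+\log\frac1\epsilon\Big)\frac{(x-y)^2}x.$$

For $y\ge x/2$, this follows from $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$. For $y<x/2$, the left side is at most $x\log(1/\epsilon)$, while $(x-y)^2\ge x^2/4$.

Apply this with $x=h_\omega$ and $y=Q_\omega$. The linear terms have mean zero, and (7) bounds the quadratic terms. The chain rule over the $m$ tests completes the proof. ∎

**Completion of Theorem 3.** Theorem 1 gives $m\gtrsim\Psi(p,k)$. Fix $R\in[R_*,p/k]$, and put $a=p/R$ and $J=\Psi_0(a,k)$. If $J\le24k$, then (5) already gives $m\gtrsim\Psi(a,k)\log R$. Assume that $J>24k$.

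Let $\Lambda=2a/k\ge2$, $B=\{g>\Lambda f\}$, and $\delta=\int(g-\Lambda f)_+$. If $g(B)>0$, the choice $\varphi=\mathbb 1_B$ in Definition 3 shows that $J\le6k/g(B)$. In all cases,

$$\delta\le g(B)\le6k/J\le1/4.$$

Set

$$\tilde g=\frac{\min\{g,\Lambda f\}}{1-\delta},\qquad t=\frac{k\sqrt R}p,\qquad r=\left\lfloor\frac J{12k}\right\rfloor.$$

Since $\sqrt R\ge9L^2>64$, we have $t\le1/\sqrt R\le1/2$, $t\tilde g\le4f/\sqrt R\le f$, and $tN\ge\sqrt R/2\ge16$. Also $(1-\delta)\tilde g\le g$ and $r\delta\le1/2$. Thus Lemmas 4 and 5 both apply.

For all $x\ge0$,

$$(\min\{x,\Lambda\}-1)^2\le3a\,\frac{(x-1)^2}{a+kx}.$$

This holds for $x\le\Lambda$ because $a+kx\le3a$, and for $x>\Lambda$ because the right side is increasing there. Consequently,

$$\chi^2(\tilde g\|f)\le2\,\mathbb E_f\big(\min\{g/f,\Lambda\}-1\big)^2\le\frac{6a}{\Phi(a,k)}\lesssim\frac{aL}J.$$

The last step uses Lemma 1(ii) and $\Phi(a,k)\le\Psi(p,k)$.

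Since $1+\log(r+1)\lesssim L$, Lemma 5 gives

$$I(F;T\mid\mathcal Z)\lesssim\frac{mk}J\left(1+\frac{L^2}{\sqrt R}\right)\lesssim\frac{mk}J.$$

Lemma 4 gives $I(F;T\mid\mathcal Z)\gtrsim k\log R$. Hence $m\gtrsim J\log R\gtrsim\Psi(a,k)\log R$. ∎

### 5.7. Proof of Theorem 4

Put $w=p/K$ and $G=\mathbb E_g\min\{1,g/(wf)\}$. We have $K/\Phi=\int(g-f)^2/(wf+g)$. The inequalities $g^2/2-f^2\le(g-f)^2\le g^2+f^2$ give

$$G/4-1/w\le K/\Phi\le G+1/w.\tag{8}$$

For $s\in[0,1]$, we have $G\le w^{-s}e^{n\kappa(s)}$. Thus $G\le w^{-\mathcal E(\gamma)+o(1)}$.

Let $\kappa^*$ be the convex conjugate of $\kappa$. By Cramér's theorem [18], the average log-likelihood ratio under $g$ falls in any fixed neighborhood of $x$ with probability at least $e^{-n(\kappa^*(x)+o(1))}$. Therefore, for every $x$,

$$G\ge w^{-\gamma\kappa^*(x)-(1-\gamma x)_+-o(1)}.$$

Fenchel duality gives

$$\inf_x\{\gamma\kappa^*(x)+(1-\gamma x)_+\}=\max_{0\le s\le1}\{s-\gamma\kappa(s)\}.$$

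Hence $G=w^{-\mathcal E(\gamma)+o(1)}$.

Jensen's inequality gives $\kappa(s)\ge s\,\mathsf{KL}(g_0\|f_0)$, so

$$\mathcal E(\gamma)\le\big(1-\gamma\,\mathsf{KL}(g_0\|f_0)\big)_+<1.$$

The terms $1/w$ in (8) are therefore negligible, and $\Phi=Kw^{\mathcal E(\gamma)+o(1)}$. Since $w\ge p^c$, the logarithmic factors in Theorem 1 are $w^{o(1)}$.

Finally, $\kappa'(0)=\mathsf{KL}(g_0\|f_0)$, so $\mathcal E(\gamma)>0$ whenever $\gamma\,\mathsf{KL}(g_0\|f_0)<1$. Otherwise the last display gives $\mathcal E(\gamma)=0$. ∎

## 6. CONCLUSIONS

For known distributions and fresh independent readings, one divergence determines the number of one-bit pooled tests on every connected graph, within a squared logarithm. Two stages of OR tests on thresholded readings attain this bound. When a walk can cover the graph, the cost of list recovery is determined within constants for one stage, and within a doubly logarithmic factor for full adaptivity.

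The remaining logarithmic gaps are not closed here. In particular, for adaptive exact recovery with $\ell\ge2p$, Theorems 1 and 2 leave a factor $O(\log p)$.
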